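# Canonical Recursive Automata from Strings: Generic Weighted Grammars and Deterministic Languages

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** *We construct canonical representatives for two large families of weighted context-free languages. We call a recursive automaton canonical when its states are rational expressions in the quotients of its own language. They are then rational expressions in the states of every equivalent automaton. In characteristic zero and over at least three letters, we prove that almost every weighted grammar in Chomsky normal form with n ≥ 3 nonterminals is canonical, however large n is. Up to a change of basis, it is also the only such grammar with at most n nonterminals that gives the same weights to strings. So, for almost every probabilistic grammar of this kind and size, the distribution of strings determines the distribution of unlabelled parse trees, and positive examples suffice to estimate it. We also prove that every ε-free deterministic context-free language has a canonical recursive automaton, if negative weights are allowed.*

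**KEYWORDS:** *grammatical inference, recursive automata, canonical forms, probabilistic grammars, identifiability.*

## 1. Introduction

The inference of regular languages relies on a simple fact: the states of the minimal automaton are the quotients of the language. A learner therefore has a target which depends on the strings alone (Angluin, 1982). For weighted automata, linear combinations of quotients play the same role (Schützenberger, 1961). The theory extends to weighted context-free grammars when trees are observed (Bozapalidis *et al.*, 1989).

When only strings are observed, much less is known. Tellier (2006) represents categorial grammars by *recursive automata*, whose transitions may be labelled by states. She shows that some context-free languages can then be reached from flat structures, by an operation which extends state merging. Two difficulties remain in her work. Languages as simple as $ca^nb^nc$ escape the method, and no canonical representative is available to serve as a target.

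Canonical grammars have since been defined for substitutable languages with finitely many primes, and for classes described by their concept lattice (Clark, 2013; Clark, 2015). Kanazawa *et al.* (2023) learn grammars whose nonterminals are built from quotients by regular and Boolean operations. We borrow this idea, in a linear form. For probabilistic grammars, Hsu *et al.* (2012) test identifiability numerically on small models, and Bailly *et al.* (2013) look for the missing tree weights by matrix completion. The closest theorem we know is that of Clark *et al.* (2020), who recover a grammar from its strings. Their hypotheses include that each nonterminal has a letter of its own, so there must be at least as many letters as nonterminals.

Here the alphabet stays fixed and the number of nonterminals is arbitrary. After the necessary definitions, we give explicit conditions on a weighted grammar in Chomsky normal form. They hold for almost all weights, in characteristic zero, with at least three letters and three nonterminals (Theorem 1). Under these conditions, every nonterminal is a rational expression in the left quotients of the language (Theorem 2). Moreover, the grammar is the unique smallest one in this normal form, up to a change of basis (Theorem 3). The proofs use an algebraic surface attached to the grammar.

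Grammars of ordinary formal languages are usually sparse, and a generic statement says nothing about them. We therefore prove, by a different method, that every ε-free deterministic context-free language has a canonical weighted automaton (Theorem 4). The last section returns to learning from positive examples. The results concern existence, uniqueness and convergence, and no efficiency is claimed.

## 2. Weighted Recursive Automata and Quotients

In this section, we add weights to recursive automata and say what makes one of them canonical.

### 2.1. *Series and their Quotients*

Let $K$ be a field and $\Sigma$ a finite alphabet. A *series* is a map $g:\Sigma^*\to K$, and a language is identified with its characteristic series. Series form an algebra $\mathcal S$ for the product $(gh)(w)=\sum_{w=uv}g(u)h(v)$. A series is *proper* if $g(\varepsilon)=0$, and otherwise it is invertible. Its *quotients* are defined by $(u^{-1}gv^{-1})(w)=g(uwv)$. We have

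$$u^{-1}(gh)=(u^{-1}g)\,h+\sum_{u=u'u'',\ u''\neq\varepsilon}g(u')\;u''^{-1}h, \tag{1}$$

and symmetrically on the right.

**Definition 1 (Rational Closure, Quotient Algebra)** *A subalgebra of $\mathcal S$ is **rationally closed** if it contains the letters and the inverses of its invertible elements. The smallest one containing a set $E$ is written $\mathrm{Rat}(E)$. It is **finitely generated** if $E$ can be chosen finite. The **quotient algebra** of $f$ is*
$$\mathcal Q(f)=\mathrm{Rat}\{u^{-1}fv^{-1}\mid u,v\in\Sigma^*\}.$$

Since $g^*=(1-g)^{-1}$ for proper $g$, the elements of $\mathrm{Rat}(E)$ are the values of weighted regular expressions over $\Sigma\cup E$.

We use two elementary facts. First, a square matrix over a rationally closed algebra $A$ is invertible over $A$ as soon as its matrix of constant terms is invertible. This follows by Gaussian elimination. Second, $\mathrm{Rat}(E)$ is stable under left quotients as soon as it contains the left quotients of the elements of $E$ by letters. This follows from (1) and from $x^{-1}(g^{-1})=-g(\varepsilon)^{-1}(x^{-1}g)g^{-1}$ for $x\in\Sigma$. The same holds on the right, so $\mathcal Q(f)$ is stable on both sides.

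### 2.2. *Automata and their Structures*

**Definition 2 (Weighted Recursive Automaton)** *An **automaton** $G$ with $n$ states has states $1,\dots,n$, an additional final state $F$, a column $e\in K^n$ of initial weights, and transitions weighted in $K$. A transition between non-final states is labelled by a letter or by a non-final state. A transition into $F$ is labelled by a letter, and none leaves $F$.*

*Put $y_F=1$. The **state series** $y=(y_1,\dots,y_n)$ are the proper series such that*
$$y_k=\sum_{k\to j}(\text{weight})\,(\text{label})\;y_j,$$
*where a label $i$ stands for $y_i$. The series of $G$ is $f_G=ye$, and we put $\mathcal B(G)=\mathrm{Rat}(y_1,\dots,y_n)$.*

These equations determine $y$ by induction on the length of words. We call $G$ *binary* if all transitions labelled by letters lead to $F$. A binary automaton is the same thing as a weighted grammar in Chomsky normal form:

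$$y=\sum_{x\in\Sigma}x\,o_x+\sum_{i,j}y_iy_j\,T_{ij},\qquad o_x,\,T_{ij}\in K^{1\times n}. \tag{2}$$

For rows $v,w$ with commuting entries, put $T(v,w)=\sum v_iw_jT_{ij}$. Define matrices $L(v)=\sum v_iL_i$ and $R(w)=\sum w_jR_j$ by
$$T(v,w)=w\,L(v)=v\,R(w).$$

A binary automaton over $\mathbb R$ is *stochastic* if $e$ is the first unit vector and the weights leaving each non-final state are nonnegative with sum $1$.

**Definition 3 (Skeletons, Similar Automata)** *A **skeleton** is a binary tree whose leaves, and only those, are labelled by letters. In a binary automaton, put $[x]=o_x$ and $[\langle s,s'\rangle]=T([s],[s'])$. The weight of a skeleton $s$ is $[s]e$.*

*Two binary automata $G,G'$ are **similar** if there is an invertible matrix $P$ over $K$ with*
$$o'_xP=o_x,\qquad T'(v,w)P=T(vP,wP),\qquad e'=Pe.$$

Similar automata give the same weight to every skeleton. The weight of a string is the sum of the weights of its skeletons.

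### 2.3. *From Automata to Quotients and Back*

**Property 1 (Quotients of an Automaton)** *For every automaton $G$, we have $\mathcal Q(f_G)\subseteq\mathcal B(G)$.*

**Proof 1 (Proof of Property 1)** Let $x$ be a letter. By (1), the row $x^{-1}y$ satisfies an equation $\xi=d+\xi N$, where $d$ and $N$ have entries in $\mathcal B(G)$ and those of $N$ are proper. So $x^{-1}y=d(I-N)^{-1}$ has entries in $\mathcal B(G)$. The column of the $y_kx^{-1}$ satisfies a symmetric equation. Hence $\mathcal B(G)$ is stable on both sides, and it contains $f_G$. □

**Definition 4 (Canonical Automaton)** *An automaton $G$ is **canonical** if $\mathcal B(G)=\mathcal Q(f_G)$.*

By Property 1, the states of a canonical automaton are rational expressions in the states of *every* equivalent automaton, whatever its size. In this sense it contains only the recursion which the language imposes. Two canonical automata for the same series differ by a rational change of variables.

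**Property 2 (From Generators to Automata)** *Let $A=\mathrm{Rat}(E)$ be stable under left quotients, where $E$ is a finite set of proper series, and let $f\in E$. There is an automaton $G$ with $f_G=f$ and $\mathcal B(G)=A$, whose recursive transitions call only elements of $E$.*

**Proof 2 (Proof of Property 2)** Let $g_1,\dots,g_m$ list $E\cup\Sigma$. By the Kleene–Schützenberger theorem (Berstel *et al.*, 2011), every element of $A$ has the form $\lambda(I-\sum_jg_jN_j)^{-1}\tau$, with $\lambda$, $N_j$ and $\tau$ over $K$. Taking a direct sum, we obtain a single column $\xi=(I-\sum_jg_jN_j)^{-1}\tau$ such that $x^{-1}g_j=\lambda_{x,j}\,\xi$ for all $x$ and $j$. With $\eta=\xi-\tau$, we have
$$g_j=\sum_x x\,\lambda_{x,j}(\tau+\eta),\qquad \eta=\sum_jg_jN_j\tau+\sum_jg_jN_j\eta .$$
Substitute the first equation into the sum $\sum_jg_jN_j\tau$. The result is an automaton whose state series are the $g_j$ and the entries of $\eta$. □

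So a proper series has a canonical automaton if and only if its quotient algebra is finitely generated. In that case the recursive transitions need only call quotients of the series, deprived of their constant term.

**Example 1** *The equations $y_1=ay_2$, $y_2=b+y_1y_3$ and $y_3=b$ define $f=y_1=\sum_{m\ge1}a^mb^m$. This automaton is canonical, because $y_2=a^{-1}f$ and $y_3$ is a letter.*

## 3. Canonical Automata in the Generic Case

In this section, $K$ has characteristic zero and algebraic closure $\bar K$. The alphabet contains three distinct letters $a,b,c$, and $G$ is a binary automaton with $n\ge3$ states. We write $f=f_G$.

### 3.1. *Nondegenerate Automata*

Suppose that $o_a,o_b,o_c$ are linearly independent and that $e\ne0$. Let $H$ be the space of columns $w$ such that $o_aw=o_bw=0$. It has dimension $n-2$. Let $V$ be the set of points $(z_0:z)$ of $\mathbb P^n(\bar K)$, where $z$ is a row of length $n$, such that

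$$\bigl(z_0z-T(z,z)\bigr)\,w=0\qquad\text{for all }w\in H. \tag{3}$$

A basis of $H$ gives $n-2$ quadratic equations for $V$.

**Definition 5 (Nondegenerate Automaton)** *$G$ is **nondegenerate** if $o_a,o_b,o_c$ are independent, $e\neq0$, and:*

- *(N1) the Jacobian matrix of the equations (3) has rank $n-2$ at every point of $V$;*
- *(N2) $T(z,z)\ne0$ for every nonzero row $z$ over $\bar K$;*
- *(N3) at every point of $V$, the rows of $z_0I-L(z)$ together with $o_a,o_b,o_c$ have rank $n$;*
- *(N4) at all but finitely many points of $V$, the columns of $z_0I-L(z)$ together with $e$ have rank $n$;*
- *(N5) if square matrices satisfy $Y'L_j=L_jY$ for all $j$, then $Y=Y'$ is a scalar matrix.*

For rational weights, these conditions are decidable by elimination.

**Theorem 1 (Almost Every Automaton is Nondegenerate)** *Fix $n\ge3$, an alphabet of at least three letters, and $e\ne0$. Some nonzero polynomial in the weights $o_x,T_{ij}$ vanishes on all degenerate automata. Among the stochastic automata with $n$ states, the degenerate ones have Lebesgue measure zero.*

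**Proof 3 (Proof of Theorem 1)** We work over $\bar K$. The degenerate automata form a constructible set. So, for the first claim, it is enough to fix the $o_x$, with $o_a,o_b,o_c$ independent, and to check each condition for generic $T$.

The point $(1:0)$ causes no failure: there $z_0I-L(z)=I$, and the differentials of (3) are the forms $z\mapsto zw$. So let $z\ne0$. The linear map $T\mapsto L(z)$ is then onto the space of all matrices.

*(N1).* The equations (3) are $n-2$ independent affine conditions on $T$. The variety of pairs ($T$, point of $V$ with $z\neq0$) is therefore smooth. Generic smoothness of its projection to $T$ (Hartshorne, 1977, III.10.7) gives (N1).

For the next three conditions, we count dimensions. Suppose that the witnesses of a failure range over a variety of dimension $d$, and that each witness imposes $m$ independent affine conditions on $T$. Then a generic $T$ has no witness if $m>d$, and finitely many if $m=d$.

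*(N2).* Here $d=n-1$ and $m=n$.

*(N3).* There is nothing to prove if $n=3$. Otherwise, a witness is a point $(z_0:z)$ with a nonzero column $w$, up to scale, killed by $o_a,o_b,o_c$. So $d=n+(n-4)$. The conditions are $L(z)w=z_0w$, and $zL(z)w'=z_0zw'$ for $w'$ in a complement of $w$ in $H$. In a suitable basis they concern different columns of $L(z)$, so $m=n+(n-3)>d$.

*(N4).* A witness is a point with a nonzero row $v$, up to scale, such that $ve=0$. The conditions are $vL(z)=z_0v$ and (3). If $v$ and $z$ are independent, they concern different rows of $L(z)$ in a suitable basis, and $d=m=2n-2$. If $v$ is proportional to $z$, then $d=n-1$ and $m=n$.

*(N5).* This is an open condition. It holds when $L_1=I$ and $L_2,L_3$ generate the full matrix algebra.

For the second claim, take for $e$ the first unit vector, and let $D$ be the Zariski closure of the degenerate set. Nondegeneracy is preserved by similarity and by scaling $e$. So $D$ is invariant under rescaling the states.

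Suppose that $D$ contains a set of stochastic automata of positive measure. It then contains all stochastic automata. An automaton with small positive weights has finite total masses $\sum_wy_i(w)$, and dividing each state by its mass makes it stochastic, as in (Chi, 1999). So $D$ contains all automata with small positive weights, which contradicts the first claim. □

### 3.2. *The Left Quotients as a Single Function*

Let $\alpha,\beta$ be variables commuting with each other and with $\mathcal S$. Let $g\mapsto\bar g$ be the morphism $\mathcal S\to K[[\alpha,\beta]]$ sending $a$ to $\alpha$, $b$ to $\beta$ and the other letters to $0$. Equation (2) gives

$$\bar y\,\bigl(I-L(\bar y)\bigr)=\alpha o_a+\beta o_b. \tag{4}$$

Over the ring $\mathcal S[[\alpha,\beta]]$, put
$$M=I-R(y)-L(\bar y),\qquad t=M^{-1}e,\qquad h_x=\sum_{u\in\{a,b\}^*}\bar u\;(ux)^{-1}f\quad(x\in\Sigma).$$

By (1) and (2), the row $\rho=\sum_u\bar u\,(ux)^{-1}y$ satisfies $\rho=o_x+\rho R(y)+\rho L(\bar y)$. Hence

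$$h_x=o_x\,t. \tag{5}$$

Formulas (4) and (5) hold for every binary automaton. The left side of (5) depends only on the language, but three letters reveal only three combinations of the $n$ entries of $t$. We must recover the others, and then $M$. The idea of recovering a matrix of linear forms from a module which it presents comes from the theory of determinantal hypersurfaces (Beauville, 2000).

The *reduction* $g^\circ\in K[[\alpha,\beta]]$ of $g\in\mathcal S[[\alpha,\beta]]$ is obtained by replacing each coefficient with its constant term. Reduction is a ring morphism, and $M^\circ=I-L(\bar y)$.

Let $W_k$ be the space of polynomials of degree at most $k$ in $\bar y_1,\dots,\bar y_n$, with $W_{-1}=0$. We write $W_kt^\circ$ for $\sum_iW_kt_i^\circ$. With a new variable $\zeta$, put
$$\mathcal O=K[\zeta,\zeta\bar y_1,\dots,\zeta\bar y_n]=\bigoplus_{k\ge0}\zeta^kW_k,\qquad \mathcal P=K[\zeta,\zeta^2\alpha,\zeta^2\beta],\qquad \mathbb F=K(\alpha,\beta).$$

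We use the following standard results (Eisenbud, 1995).

- A complete intersection is Cohen–Macaulay, and it is normal if it is regular in codimension one.
- A normal Noetherian domain is the intersection of its localizations at primes of height one.
- Over a Cohen–Macaulay graded ring of dimension $3$, a graded module $U$ with a finite free resolution of length one has depth at least $2$. Then $\mathrm{Ext}^1(C,U)=0$ for every graded module $C$ of finite length.

**Lemma 1 (The Surface of an Automaton)** *Let $G$ be nondegenerate.*

1. *$\mathcal O$ is a normal Cohen–Macaulay domain of dimension $3$ containing $\mathcal P$. The series $1,\bar y_1,\dots,\bar y_n$ are linearly independent, and $[\mathbb F(\bar y):\mathbb F]=2^n$.*
2. *If $v$ is a row over $W_k$ and $vt^\circ\in W_{k-1}$, then $v=v'M^\circ$ for a row $v'$ over $W_{k-1}$. Consequently the $t_i^\circ$ are independent, and $W_kt^\circ$ has dimension*
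$$r_k=n\dim W_k-(n-1)\dim W_{k-1}.$$
3. *For large $k$, we have $W_kt^\circ=W_kh_a^\circ+W_kh_b^\circ+W_kh_c^\circ+W_{k-1}$.*
4. *If $g\in K[[\alpha,\beta]]$ and $W_kg\subseteq W_kt^\circ$ for some $k\geq 0$, then $g$ is a $K$-linear combination of the $t_i^\circ$.*

**Proof 4 (Proof of Lemma 1)**

*1.* By (N1), the quotient of $K[z_0,z]$ by the quadrics (3) is a complete intersection of dimension $3$, regular away from the origin. It is therefore normal, and it is a domain because it is graded with $K$ in degree zero. By (4), the substitution $z_0=\zeta$, $z=\zeta\bar y$ maps this quotient onto $\mathcal O$, and sends $z_0z-T(z,z)$ to $\zeta^2(\alpha o_a+\beta o_b)$. So $\mathcal O$ contains $\mathcal P$ and has dimension at least $3$. The surjection is thus an isomorphism. In particular there is no linear relation between $1$ and the $\bar y_i$.

By (N2), the forms $z_0$ and $z_0z-T(z,z)$ have only the trivial common zero. So $K[z_0,z]$ is a finite module over the ring they generate, and $\mathcal O$ is finite over $\mathcal P$. The Hilbert series of $\mathcal O$ and $\mathcal P$ are
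$$\frac{(1-s^2)^{n-2}}{(1-s)^{n+1}}\qquad\text{and}\qquad\frac1{(1-s)(1-s^2)^2}.$$
Their ratio is $(1+s)^n$, so $\mathcal O$ has rank $2^n$ over $\mathcal P$. The fraction fields are $\mathbb F(\bar y)(\zeta)$ and $\mathbb F(\zeta)$, which gives the degree.

*2.* Put $v'=v(M^\circ)^{-1}$. The product of $\zeta^{k-1}v'$ by the $n\times(n+1)$ matrix $(\zeta M^\circ\mid e)$ has entries in $\mathcal O$. By (N4), the maximal minors of this matrix generate an ideal of height at least two. At each prime of height one, some minor is thus a unit, and $\zeta^{k-1}v'$ has entries in the local ring. By normality its entries are in $\mathcal O$, so $v'$ is over $W_{k-1}$.

The kernel of $v\mapsto vt^\circ$ therefore consists of the rows $v'M^\circ$ with $v'$ over $W_{k-1}$ and $v'e=0$. This gives the dimension $r_k$, and $r_0=n$.

*3.* By (N3), the quotient of $\mathcal O^n$ by the rows of $\zeta M^\circ$ and by $o_a,o_b,o_c$ is supported at the origin. It therefore vanishes in large degree $k$. Each row over $W_k$ then has the form $v'M^\circ+\phi_ao_a+\phi_bo_b+\phi_co_c$, with $v'$ over $W_{k-1}$ and $\phi_x\in W_k$. Multiplying by $t^\circ$ gives one inclusion. The other follows from (5) and from $M^\circ t^\circ=e\neq0$.

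*4.* By item 2, the graded module $U=\sum_i\mathcal Ot_i^\circ$ has a resolution $0\to\mathcal O^{n-1}\to\mathcal O^n\to U\to0$. By hypothesis, $\zeta^kW_k$ annihilates $(U+\mathcal Og)/U$, so this quotient has finite length. The extension therefore splits. But $U+\mathcal Og$ lies in the domain $K[[\alpha,\beta]][\zeta]$ and has no torsion. So $g\in U$, and $g$ has degree zero in $\zeta$. □

### 3.3. *From Quotients to States*

We now lift Lemma 1 to noncommutative coefficients. Throughout, $\mathcal S$ acts on the left. An element is said to be *over* a rationally closed algebra $A$ if all its coefficients lie in $A$.

**Lemma 2 (Pivots)** *Let $g_1,\dots,g_r\in\mathcal S[[\alpha,\beta]]^m$ have linearly independent reductions. There are $\mathcal S$-linear forms $s_1,\dots,s_r$ on $\mathcal S[[\alpha,\beta]]^m$ such that $s_i(g_j)=\delta_{ij}$ and $s_i(g)^\circ$ depends only on $g^\circ$. If $g$ and all the $g_j$ are over $A$, then $s_i(g)\in A$.*

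**Proof 5 (Proof of Lemma 2)** Choose $r$ coefficient positions on which the $g_j^\circ$ remain independent. Let $\kappa(g)$ be the row of coefficients of $g$ at these positions, and let $C$ be the matrix with rows $\kappa(g_j)$. Its constant term is invertible. Take $(s_1(g),\dots,s_r(g))=\kappa(g)C^{-1}$. □

**Theorem 2 (Nondegenerate Automata are Canonical)** *If $G$ is nondegenerate, all its state series belong to the rational closure of the left quotients of $f_G$. In particular $G$ is canonical.*

**Proof 6 (Proof of Theorem 2)** Let $A$ be this rational closure. Each $h_x$ is over $A$. Let $U_k$ be the $\mathcal S$-module generated by the $\phi t_i$ with $\phi\in W_k$. It contains $W_kh_x$ by (5). It also contains $W_{k-1}$: if $v_0$ is a constant row with $v_0e=1$, then $\psi=\psi v_0Mt$.

*Step 1: the relations between the $t_i$.* The rows of length $n$ over $\mathcal SW_k$ form a free $\mathcal S$-module. Let $v'$ run through a basis of the rows over $W_{k-1}$ such that $v'e=0$. The rows $v'M$ annihilate $t$, and their reductions are independent. Complete them to a basis of the free module with rows $v_1,\dots,v_{r_k}$ over $W_k$. By Lemma 1(2), the $v_it^\circ$ are independent. By Lemma 2, the $v_it$ form a basis of $U_k$. This has two consequences.

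(i) Any elements of $U_k$ whose reductions form a basis of $W_kt^\circ$ form a basis of $U_k$. Indeed, the transition matrix has an invertible constant term.

(ii) If $v$ is a row over $\mathcal SW_1$ and $vt=\psi\in\mathcal S$, then $v=v'M$ and $\psi=v'e$ for a row $v'$ over $\mathcal S$. Indeed, $v-\psi v_0M$ annihilates $t$, so it has no component on the $v_i$.

*Step 2: there is $P\in GL_n(\mathcal S)$ such that $Pt$ is over $A$.* Take $k$ as in Lemma 1(3), and put $r=r_k$. By (i), $U_k$ has a basis $g_1,\dots,g_r$ with independent reductions, chosen in $W_kh_a\cup W_kh_b\cup W_kh_c\cup W_{k-1}$. These elements are over $A$. With the forms of Lemma 2, put
$$\pi(g)=g-\sum_is_i(g)g_i,\qquad\Phi(g)=\bigl(\pi(\phi g)\bigr)_\phi ,$$
where $\phi$ runs through a basis of $W_k$. The map $\Phi$ is $\mathcal S$-linear, preserves being over $A$, and vanishes on the $t_j$.

Moreover, $\Phi(g)^\circ=0$ exactly when $W_kg^\circ\subseteq W_kt^\circ$. By Lemma 1(4), the map induced by $\Phi$ on $W_kt^\circ$ has the span of the $t_j^\circ$ as its kernel, and so has rank $r-n$. Renumber the $g_l$ so that the $\Phi(g_l)^\circ$ with $l>n$ are independent. By (i), the family $t_1,\dots,t_n,g_{n+1},\dots,g_r$ is another basis of $U_k$. Hence
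$$g_i=\sum_{j\le n}P_{ij}t_j+\sum_{l>n}d_{il}\,g_l\qquad(i\le n)$$
with $P$ invertible. Applying $\Phi$ gives $\Phi(g_i)=\sum_{l>n}d_{il}\Phi(g_l)$, so $d_{il}\in A$ by Lemma 2. Thus $\tilde t=Pt$ is over $A$.

*Step 3: recovering $M$ up to two invertible matrices.* The $n^2+n+1$ elements $\tilde t_i$, $\bar y_j\tilde t_i$ and $1$ belong to $U_1$ and are over $A$. Their reductions span $W_1t^\circ$, of dimension $r_1=n^2+1$. Choose among them $r_1$ elements with independent reductions. By (i) and Lemma 2, the other $n$ are combinations of these, with coefficients in $A$. We write these $n$ relations as
$$\Bigl(N_0+\sum_{j\ge1}\bar y_jN_j\Bigr)\tilde t=\tilde e .$$
The matrix $(N_0\mid\dots\mid N_n\mid\tilde e)$ is over $A$. It contains an identity block up to signs, so its constant term has rank $n$.

By (ii), there is a matrix $P'$ over $\mathcal S$ with $(N_0+\sum_j\bar y_jN_j)P=P'M$ and $\tilde e=P'e$. Since $1$ and the $\bar y_j$ are independent, this means that

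$$N_0P=P'\bigl(I-R(y)\bigr),\qquad N_jP=-P'L_j\quad(j\ge1). \tag{6}$$

The rank condition shows that $P'$ is invertible. Also $h_a=o_aP^{-1}\tilde t$, so the row $\tilde o=o_aP^{-1}$ is over $A$ by Lemma 2.

*Step 4: recovering the two matrices.* The matrices $X=P^{-1}$ and $X'=P'^{-1}$ satisfy
$$X'N_j+L_jX=0\quad(j\ge1),\qquad o_aX=\tilde o .$$
The entries of $L_j$ and $o_a$ are scalars, and commute with those of $X$. So this system has the form $\xi C=d$, where $\xi$ is the row of the $2n^2$ entries of $X$ and $X'$, and where $C$ and $d$ are over $A$.

We claim that the rows of $C^\circ$ are independent. Let matrices $Y,Y'$ over $K$ satisfy $Y'N_j^\circ+L_jY=0$ and $o_aY=0$. By (6), we have $Y'P'^\circ L_j=L_jYP^\circ$. By (N5), $Y'P'^\circ=YP^\circ$ is a scalar matrix. This scalar is zero, because $o_aY=0$ and $o_a\neq0$. The claim follows.

Some maximal square submatrix of $C$ is therefore invertible over $A$, so $X$ and $X'$ are over $A$. Then $I-R(y)=X'N_0X^{-1}$ is over $A$. By (1) and (2), $x^{-1}y=o_x(I-R(y))^{-1}$ for each letter $x$. Hence $y=\sum_xx\,(x^{-1}y)$ is over $A$, and Property 1 shows that $G$ is canonical. □

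Only left quotients were used. They are the states of the infinite deterministic automaton which reads the language from left to right. So Theorem 2 gives a weighted counterpart of Tellier's strategy: generically, these flat data contain every nonterminal, once subtraction and inversion are allowed.

### 3.4. *From Strings to Structures*

Theorem 2 compares $G$ with equivalent automata of any size. Among those which are not larger than $G$, the change of variables must be linear.

**Theorem 3 (Uniqueness of the Minimal Automaton)** *Let $G$ be nondegenerate with $n$ states. Let $G'$ be any binary automaton with at most $n$ states such that $f_{G'}=f_G$. Then $G'$ has exactly $n$ states and is similar to $G$. In particular, both give the same weight to every skeleton.*

**Proof 7 (Proof of Theorem 3)** Add states without transitions to $G'$ until it has $n$ states. Primes refer to $G'$, while $W_k$ and $\mathcal O$ still refer to $G$.

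*Step 1: each $\bar y_i'$ belongs to $W_1$.* By Theorem 2 and Property 1, each $y_i$ belongs to $\mathcal B(G')$. So $\mathbb F(\bar y)\subseteq\mathbb F(\bar y')$. The row $\bar y'$ solves the system
$$z=\alpha o'_a+\beta o'_b+T'(z,z).$$
The Jacobian determinant at $\bar y'$ is nonzero, because its constant term is $1$. Hence $\bar y'$ is algebraic over $\mathbb F$, and its conjugates are isolated solutions. By Lemma 1(1), there are at least $2^n$ of them.

An intersection of $n$ quadrics in $\mathbb P^n$ has at most $2^n$ irreducible components, whatever their dimensions (Fulton, 1998, Example 12.3.1). So there are exactly $2^n$ conjugates, and the homogenized system has no other solution. The first fact gives $\mathbb F(\bar y')=\mathbb F(\bar y)$. The second, applied to the points at infinity, shows that $T'$ satisfies (N2).

As in Proof 4, condition (N2) makes each $\zeta\bar y'_i$ integral over $\mathcal P$, and so over $\mathcal O$. This element lies in the fraction field of $\mathcal O$, which is normal. Hence $\zeta\bar y'_i\in\mathcal O$, that is, $\bar y'_i\in W_1$.

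*Step 2: comparing the two automata.* Put $M'=I-L'(\bar y')$ and $t'=M'^{-1}e'$, over $K[[\alpha,\beta]]$. The entries of $M'$ lie in $W_1$. Formula (5) gives
$$o'_xt'=h_x^\circ=o_xt^\circ\qquad(x\in\Sigma).$$
In particular $e'\ne0$, so $W_{k-1}\subseteq W_kt'$. By Lemma 1(3), $W_kt^\circ\subseteq W_kt'$ for large $k$.

On the other hand, the rows $v'M'$, with $v'$ over $W_{k-1}$ and $v'e'=0$, annihilate $t'$. So $\dim W_kt'\le r_k$, and the inclusion is an equality. By Lemma 1(4), $t'=Pt^\circ$ for a matrix $P$ over $K$. The $t_i^\circ$ are independent, so $o'_xP=o_x$.

Apply Lemma 1(2) to the rows of the equation $M'Pt^\circ=e'$. We get $M'P=P'M^\circ$ and $e'=P'e$ for a matrix $P'$ over $K$. Setting $\alpha=\beta=0$ gives $P'=P$. Now (4), for both automata, gives
$$\bar y'PM^\circ=\bar y'M'P=\alpha o_a+\beta o_b=\bar yM^\circ .$$
So $\bar y'P=\bar y$. As the $\bar y_i$ are independent, $P$ is invertible and the $\bar y'_i$ are independent. In particular no state was added to $G'$.

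Finally, $M'P=PM^\circ$ reads $L'(\bar y')P=PL(\bar y'P)$. By independence, $L'(v)P=PL(vP)$ for every row $v$. This is the identity $T'(v,w)P=T(vP,wP)$. □

The remaining choice of basis can be removed. The vectors $[s]$ span $K^n$, because the $y_i$ are independent. Enumerate the skeletons in a fixed order, and take as a basis the first $n$ independent vectors met. The resulting automaton depends on the series $f$ alone.

## 4. Canonical Automata for Deterministic Languages

We now turn to a family with no genericity assumption. The field $K$ and the alphabet are arbitrary in this section.

### 4.1. *Two Descent Lemmas*

The first lemma adapts the inertia theorem of Bergman and Cohn, and its proof (Cohn, 2006; Berstel *et al.*, 2011), to linear representations over a stable algebra.

**Lemma 3 (Descent of Matrix Products)** *Let $A$ be rationally closed and stable under quotients on both sides. Consider families of rows $\lambda$, square matrices $m$ and columns $\tau$ over $\mathcal S$, of a common size. Suppose that all products $\lambda m_1\cdots m_k\tau$, $k\ge0$, belong to $A$. Then these rows, matrices and columns can be replaced by others with entries in $A$, without changing any product.*

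**Proof 8 (Proof of Lemma 3)** Let $U$ be the space of rows $\xi$ such that all $\xi m_1\cdots m_k\tau$ belong to $A$. It contains each $\lambda$, and $Um\subseteq U$. If $\xi\in U$ has constant term zero, then $x^{-1}\xi\in U$ for every letter $x$, by (1).

Choose rows of $U$ whose constant terms form a basis of the constant terms of $U$, and stack them in a matrix $X$. Every $\xi\in U$ can be written $\kappa X+\sum_xx\,\xi_x$, with $\kappa$ constant and $\xi_x\in U$. Iterating and passing to the limit, $\xi$ is a left $\mathcal S$-combination of the rows of $X$. The matrix $X$ has a right inverse $X^+$ over $\mathcal S$, so $\xi X^+X=\xi$ for all $\xi\in U$.

Let $C$ be the space of columns $\eta$ such that $\xi X^+\eta\in A$ for all $\xi\in U$. Taking for $\xi$ the rows of $X$ shows that these columns have entries in $A$. The space $C$ contains each $X\tau$ and is stable under each $XmX^+$. If $\eta\in C$ has constant term zero, then $\eta x^{-1}\in C$. The symmetric argument thus gives a matrix $Y$ with columns in $C$, and a left inverse $Y^-$ over $A$, such that $YY^-\eta=\eta$ for all $\eta\in C$.

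Replace $\lambda$, $m$ and $\tau$ by $\lambda X^+Y$, $Y^-XmX^+Y$ and $Y^-X\tau$. Their entries are in $A$. In a product, the factors $YY^-$ disappear from right to left, and then the factors $X^+X$ disappear from left to right. □

**Lemma 4 (Retraction)** *Let $A$ be rationally closed and stable under left quotients, and let $\phi_1,\dots,\phi_m\in\mathcal S$. There is a left $A$-linear map $r:A+\sum_iA\phi_i\to A$ which is the identity on $A$.*

**Proof 9 (Proof of Lemma 4)** Discard redundant $\phi_i$ one at a time. Suppose then that $\sum_is_i\phi_i\in A$, where the $s_i\in A$ are not all zero. Let $u$ be a shortest word in the union of their supports. By (1), $\sum_i(u^{-1}s_i)\phi_i\in A$. One coefficient is now invertible in $A$, so one $\phi_i$ is redundant, which is a contradiction. Hence $1$ and the remaining $\phi_i$ form a basis. Send $1$ to $1$ and the other basis elements to $0$. □

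### 4.2. *From Pushdown Automata to Canonical Automata*

We use pushdown automata in the following form. A transition reads a letter, the end marker $\dashv$, or nothing. It pushes or pops one symbol, and has a nonzero weight. Two distinct transitions applicable in the same configuration must both read a symbol, and these symbols must differ. No transition leaves the final state.

An accepting run goes from the initial state to the final state, with an empty stack at both ends. Every accepting run reads a word $w\!\dashv$ with $w\in\Sigma^+$, and the series of the machine gives $w$ the product of the weights on this run. With all weights equal to $1$, the usual normalizations give such a machine for every ε-free deterministic context-free language. Describing configurations by products of matrices of series is classical; see (Sénizergues, 2001).

**Theorem 4 (Deterministic Languages)** *The series $f$ of a weighted deterministic pushdown automaton of this form has a canonical automaton. In particular this holds, over any field, for every ε-free deterministic context-free language.*

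**Proof 10 (Proof of Theorem 4)**

*Step 1: the left quotients are matrix products.* Call a run *balanced* if it leads from an empty stack to an empty stack. The *value* of a run is its weight times the word it reads, with $\dashv$ erased. The sums below range over runs reading $\dashv$ at most once. By determinism, each word occurs in finitely many of their terms.

We index matrices by pairs of control states.

- Let $\delta$ be a transition from $p$ which pushes $Z$, and let $p'$ be reachable from the target of $\delta$ by a balanced run. The entry $((p',q),(p,q'))$ of the matrix $m_{\delta,p'}$ is the sum of the values of the runs from $q$ to $q'$ made of a balanced run followed by a pop of $Z$.
- Let $p'$ be reachable from the initial state by a balanced run. The entry $(p',q)$ of the column $\tau_{p'}$ is the sum of the values of the balanced runs from $q$ to the final state.
- The row $\lambda_p$ has a $1$ at position $(p,p)$.

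All other entries are zero. A product
$$\lambda_p\,m_{\delta_k,p_k}\cdots m_{\delta_1,p_1}\,\tau_{p_0}$$
vanishes unless $p=p_k$ and each $\delta_i$ starts from $p_{i-1}$. In that case there is a run $\rho=\rho_0\delta_1\rho_1\cdots\delta_k\rho_k$ from the initial configuration, where $\rho_i$ is balanced and ends in $p_i$. The product is the sum of the values of the accepting continuations of $\rho$. This is seen by cutting them at the pops which match $\delta_k,\dots,\delta_1$.

If $\rho$ has read $\dashv$, this sum is a scalar. Otherwise $\rho$ reads some $u\in\Sigma^*$. By determinism, every accepting run whose input begins with $u$ extends $\rho$. The sum is then $u^{-1}f$ divided by the weight of $\rho$. So all products lie in $\mathcal Q(f)$.

Conversely, every run from the initial configuration has such a decomposition. So every nonzero left quotient is a scalar multiple of one of the products. By Lemma 3, all left quotients are polynomials in finitely many series $g_1,\dots,g_m\in\mathcal Q(f)$.

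*Step 2: closing under quotients.* Choose $\ell$ such that all the $g_i$ belong to
$$A=\mathrm{Rat}\{u^{-1}fv^{-1}\mid u\in\Sigma^*,\ |v|\le\ell\}.$$
This algebra is stable under left quotients. Put $A_0=\mathrm{Rat}(g_1,\dots,g_m)$, and let $\phi_j$ run through the finitely many series $g_iv^{-1}$ with $|v|\le\ell$.

Apply the right-hand version of (1), by induction, to monomials in the $g_i$. For $|v|\le\ell$, it gives
$$u^{-1}fv^{-1}\in A_0+\sum_jA_0\,\phi_j .$$
The left side belongs to $A$, so it is fixed by the retraction $r$ of Lemma 4. It therefore belongs to $A_0+\sum_jA_0\,r(\phi_j)$. Thus $A$ is the rational closure of the $g_i$ and the $r(\phi_j)$.

Remove the constant terms of these generators and add $f$ to them. Property 2 gives an automaton $G$ for $f$ with $\mathcal B(G)=A\subseteq\mathcal Q(f)$. Property 1 gives the reverse inclusion. □

**Example 2** *For $f=\sum_{m\ge1}ca^mb^mc$, a single call is needed. The quotient $g=c^{-1}fc^{-1}$ satisfies $g=ab+agb$, and $f=cgc$.*

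*Inverses appear with the language $E$ of words having as many $a$'s as $b$'s. Let $D$ be the Dyck language in which $a$ opens and $b$ closes. Cutting at the first return to balance gives $a^{-1}E=DbE$, so*
$$Db=(a^{-1}E)\,E^{-1}.$$
*A categorial grammar would give this constituent a category $X/Y$, where $X$ stands for $a^{-1}E$ and $Y$ for $E$. Here the category is an actual fraction of two quotients.*

## 5. Learning Structures from Positive Examples

Statistical methods which recover a distribution of strings are classical (Horning, 1969; Angluin, 1988). Theorem 3 shows that, on nondegenerate targets, they can also recover the distribution of structures.

**Corollary 1 (Structures from Strings)** *Let $G$ be a nondegenerate stochastic automaton with $n$ states and $\sum_wf_G(w)=1$. Draw strings independently according to $f_G$.*

1. *Given $n$, there is an estimator whose probability for each skeleton converges almost surely to the true one.*
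2. *There is a computable learner, not given $n$, with the following property. If the weights of $G$ are rational, its output is almost surely eventually constant and similar to $G$.*

**Proof 11 (Proof of Corollary 1)** Let $F_N(w)$ be the frequency of $w$ in the first $N$ examples. For an automaton $G'$, put
$$d_N(G')=\max_{|w|\le\log N}|f_{G'}(w)-F_N(w)|.$$
By Hoeffding's inequality, $d_N(G)>N^{-1/3}$ has probability at most $2|\Sigma|^{1+\log N}\exp(-2N^{1/3})$. These bounds are summable, so almost surely $d_N(G)\le N^{-1/3}$ for all large $N$.

*1.* Let $G_N$ minimize $d_N$ on the compact set of stochastic automata with $n$ states. Then $f_{G_N}(w)\to f_G(w)$ for every $w$. The weights of strings and of skeletons are polynomials in the transition weights. So every limit point of $(G_N)$ has series $f_G$, and has the skeleton weights of $G$ by Theorem 3. Compactness gives the convergence.

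*2.* Enumerate the nondegenerate automata over $\mathbb Q$. At step $N$, output the first one with $d_N\le N^{-1/3}$ among the first $N$, or a default automaton if there is none. Almost surely, each automaton with a wrong series is eventually rejected for good. So the output converges to the first nondegenerate automaton with series $f_G$. Apply Theorem 3, taking the larger of the two automata as reference. □

Neither procedure performs an inclusion or equivalence test between hypotheses.

## 6. Conclusion

The principle that states can be read from quotients extends far beyond finite automata, if rational expressions are allowed. It holds for weighted deterministic pushdown automata. In characteristic zero, it also holds for almost every weighted grammar in Chomsky normal form with at least three letters and three nonterminals. In this second case the minimal grammar is unique up to a change of basis, so strings and skeletons carry the same information about it.

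We have not proved that *every* weighted context-free language has a finitely generated quotient algebra. By Property 2, this would give a complete Myhill–Nerode characterization of these languages. Our generic argument uses a third letter in (N3), so it leaves the two-letter alphabet open. Finally, it works in a field extension of degree $2^n$ and gives no polynomial bound on time or sample size. Whether nondegenerate automata can be learned efficiently is the next question.
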